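# A Comparison-Based Spherical Direct Search: Fine-Mesh Complexity for Hölder Functions and Range-Based Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The range-based contrast of independent component analysis (ICA) is a nonsmooth function of a matrix with unit-norm columns. Selvan, Borckmans, Chattopadhyay and Absil minimize it by a spherical mesh adaptive direct search (SMADS), and obtain Clarke stationarity along refining subsequences, without a rate. This paper equips SMADS with a randomized search step that only compares objective values. For every Hölder continuous objective of known exponent, the resulting method reaches a $(\delta,\varepsilon)$-stationary point after $\tilde O(\Delta/(\delta\varepsilon))$ comparisons in expectation. Here $\Delta$ is the initial optimality gap, and the hidden factor is polynomial in the dimension and polylogarithmic in the accuracy and the Hölder constant. For the range-based contrast, with any data not contained in a hyperplane, the iterates come within $\eta$ of the Clarke stationary set after $O(\log^{11}(1/\eta))$ comparisons in expectation, with a data-dependent constant. With one more random trial point per iteration, the same holds for the set of global minimizers. All counts start once the mesh size is below a power of the accuracy. This happens in every run, and can be arranged from the first iteration.

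**Keywords:** Clarke stationary point, comparison oracle, Goldstein stationarity, mesh adaptive direct search, range-based contrast

## 1 Introduction

In independent component analysis (ICA), one observes an $n\times T$ matrix $\mathbf M$ of mixed signals and seeks a matrix $X$ for which the rows of $X^\top\mathbf M$ are as independent as possible. For bounded sources, Pham (2000) proposed a contrast function built from the ranges of these rows, and Vrins et al. (2007) gave a finite-sample version based on order statistics. This contrast is nonsmooth. It is invariant under rescaling of the columns of $X$, so its natural domain is a product of spheres.

Selvan et al. (2013) extended the mesh adaptive direct search (MADS) of Audet and Dennis (2006) to this domain. Their framework, SMADS, combines a free *search step* on a mesh with a local *poll step*, and accepts any strict decrease. Their main result (Theorem 10) states that, for the range-based contrast, their instance has a convergent refining subsequence and that limits of such subsequences are Clarke stationary. It gives no information on other cluster points or on the number of evaluations. The nonsmooth guarantees for the later Riemannian direct searches of Kungurtsev et al. (2022) are also asymptotic.

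Quantitative results in nonsmooth optimization use the $(\delta,\varepsilon)$-stationarity of Goldstein (1977) and Zhang et al. (2020). For an $L$-Lipschitz function of $N$ variables with initial gap $\Delta$, the closest results are the following, where $\tilde O$ hides logarithms.

- With function values, $O(NL^2\Delta/(\delta\varepsilon^3))$ evaluations suffice (Kornowski and Shamir, 2024).
- With values and gradients, a cutting-plane method needs $\tilde O(NL\Delta/(\delta\varepsilon^2))$ evaluations, and $\tilde O(N\Delta/(\delta\varepsilon))$ if the function is also weakly convex (Davis et al., 2022).
- When the dimension grows with the accuracy, zero-respecting first-order methods need order $L^2\Delta/(\delta\varepsilon^3)$ evaluations (Kornowski, 2026).

Exact comparisons have been studied for smooth objectives (Karabag et al., 2021; Wang et al., 2026). Chayti et al. (2026) treat Lipschitz objectives with noisy comparisons, whose known noise law allows value differences to be estimated. An exact comparison, which is all that a poll step uses, carries no such information.

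In this paper we design a comparison-based search step and call the resulting instance of SMADS *CSMADS*. The counts below are expectations, and start once the mesh size is below a power of the accuracy.

1. For every Hölder continuous objective, with known exponent and unknown constant $H$, CSMADS spends
$$O\Big(N^8\log^{10}\Big(\frac{NH}{\delta\varepsilon}\Big)\frac{\Delta}{\delta\varepsilon}\Big)$$
comparisons at iterates that are not $(\delta,\varepsilon)$-stationary (Theorem 7). Thus the accuracy dependence that Davis et al. obtain with gradients and weak convexity holds, up to logarithms, without gradients, function values, weak convexity, or even Lipschitz continuity.
2. For the range-based contrast, with any data not contained in a hyperplane, every cluster point is almost surely Clarke stationary. Only $O(\log^{11}(1/\eta))$ comparisons, with a data-dependent constant, are spent at distance $\eta$ or more from the stationary set (Theorem 10). Stationary points need not be isolated or nondegenerate. One extra random point per iteration gives the same statement for the global minimizers.

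Several ingredients are borrowed. Cutting planes in the space of directions come from Davis et al. (2022), and shallow cuts from the ellipsoid method (Grötschel et al., 1988). Rank-based Gaussian estimators are standard in evolution strategies (Ollivier et al., 2017), and the extra random point is classical (Solis and Wets, 1981). Kong and Lewis (2024) derive fast rates from a growth condition on Goldstein subgradients. The new steps are Lemma 3, which obtains a cut from comparisons over logarithmically many scales, and Lemma 9, which proves a growth condition for the range-based contrast.

Section 2 fixes the notation. Sections 3 and 4 describe and analyze the search step, and Section 5 inserts it into SMADS. The range-based contrast is treated in Section 6, and Section 7 concludes.

## 2 Notation and Definitions

Let $n\ge2$, $p\ge1$ and $N=np$. Let $\mathcal{OB}$ be the set of $n\times p$ matrices with unit-norm columns. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $B(X,\delta)$ for an open ball. The letters $Z,Z',Z'',Z_i$ denote independent standard Gaussian vectors.

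For $1/\alpha$ a positive integer, the scaling and rounding maps of Selvan et al. are
$$\mathsf S(x)=\frac{x}{\|x\|},\qquad \mathsf M_\alpha(x)=\alpha\Big\lfloor \frac{x}{\alpha\|x\|_\infty}\Big\rceil ,$$
where $\lfloor\cdot\rceil$ rounds each entry to a nearest integer. They act on matrices column by column. The image of $\mathsf M_\alpha$ is the finite *mesh* of size $\alpha$.

An objective $f:\mathcal{OB}\to\mathbb R\cup\{+\infty\}$ is extended by $f(Y)=f(\mathsf S(Y))$. If the columns of $Y$ are nonzero and have norm at most 2, undoing the scaling gives
$$f(\mathsf M_\alpha(Y))=f(Y')\quad\text{for some } Y' \text{ with }\|Y'-Y\|\le\alpha\sqrt N. \tag{1}$$

Fix $a\in(0,1]$ and $H>0$. We call $f$ *Hölder* on a set if it is finite there and $|f(Y)-f(Y')|\le H\|Y-Y'\|^a$ for all $Y,Y'$ in the set. The constants $C,C_0,C_1$ depend only on $a$, and $C$ may change from line to line.

**Definition 1** (Clarke stationary point). A point $X$ near which $f$ is finite is *Clarke stationary* if
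$$\limsup_{Y\to X,\ t\downarrow0}\frac{f(Y+tU)-f(Y)}{t}\ge0\quad\text{for all } U\in\mathbb R^{n\times p}.$$
This is the definition of Selvan et al., which we also use when $f$ is not Lipschitz.

**Definition 2** (slope and approximate stationarity). A *block* $\mathcal V$ is either $\mathbb R^{n\times p}$ or the subspace of matrices supported on one given column. We say that $f$ has *slope $\varepsilon$ at radius $\delta$* at $X$ in $\mathcal V$ if some unit $U\in\mathcal V$ satisfies
$$f(Y+tU)\le f(Y)-\varepsilon t\quad\text{whenever } t\ge0 \text{ and } Y,\,Y+tU\in (X+\mathcal V)\cap B(X,\delta).$$
The point $X$ is *$(\delta,\varepsilon)$-stationary* if $f$ is finite on $B(X,\delta)$ and does not have slope $\varepsilon$ at radius $\delta$ at $X$ in $\mathbb R^{n\times p}$.

For Lipschitz $f$, the mean value theorem and convex separation show that this is Goldstein's notion: the convex hull of the Clarke subgradients over $B(X,\delta)$ contains a vector of norm less than $\varepsilon$.

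**Definition 3** (gain). A point $X\in\mathcal{OB}$ has *gain* $\gamma>0$ if there are $\delta\in(0,\frac12]$ and $\varepsilon$ with $\delta\varepsilon\ge\gamma$ such that $f$ is Hölder on $B(X,\delta)$ and has slope $\varepsilon$ at radius $\delta$ at $X$ in some block.

In this situation, moving from $X$ along $U$ shows that
$$\delta\varepsilon\le H\delta^a\le H. \tag{2}$$

## 3 A Comparison-Based Search Step

The search step acts on a function $\varphi$ on $\mathbb R^d$, $d\ge2$, and tries to improve on $\varphi(0)$. It takes a radius $\delta\le\frac12$ and a positive integer $\ell$. Put $b=\lceil4/a\rceil$ and
$$\ell_1=b\ell,\quad \ell_2=b^2\ell,\quad \ell_3=b^3\ell,\quad \beta=\frac1{2d},\quad R=20d,\quad J=8d\ell_1,$$
$$\theta=\frac1{2560\,d\ell_2},\quad \zeta=\frac\theta8,\quad m=\frac{100\,d\ell}{\zeta^2},\quad Q=\frac{48\,d^2\ell_3J}{\theta},$$
$$\sigma_*=\frac{\delta}{1000\,d^2\ell},\qquad \sigma_j=\sigma_*e^{(j-J)/(8d)}\quad(0\le j\le J).$$

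The algorithm maintains an ellipsoid of directions $E=\{g+Az:\|z\|\le1\}$, with $A$ invertible. Write $\bar g=A^{-1}g$. To *cut along* a nonzero vector, with normalization $e$, is to replace $E$ by
$$E'=\{g+Az:\ \|z\|^2+\beta(\langle e,z\rangle+\beta)(\langle e,z\rangle-1)\le1\}.$$

**Lemma 1.** *The set $E'$ is an ellipsoid containing $\{g+Az:\|z\|\le1,\ \langle e,z\rangle\ge-\beta\}$, and $\operatorname{vol}E'\le \exp(-1/(16d))\operatorname{vol}E$.*

*Proof.* The inclusion is immediate. Write $z=te+z_\perp$ with $z_\perp\perp e$. Completing the square turns the defining inequality into $\|z_\perp\|^2+(1+\beta)(t-t_0)^2\le r^2$, with $1\le r^2\le1+5\beta^2/4$. Since $\beta\le\frac14$, the squared volume ratio is
$$r^{2d}/(1+\beta)\le\exp(5\beta/8-\beta+\beta^2/2)\le\exp(-\beta/4).\qquad\square$$

**Algorithm 1: Comparison search**

Start with $g=0$ and $A=I$, and perform $Q$ rounds of the following steps.

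1. If $\|g\|>1$, cut along $-A^\top g$ and end the round. Otherwise, if $\|A\|_{\rm op}>2d$, take a unit vector $\xi$ with $\|A^\top\xi\|=\|A\|_{\rm op}$ and $\langle\xi,g\rangle\le0$, cut along $A^\top\xi$, and end the round.
2. Put $y_j=R(\sigma_0+\dots+\sigma_{j-1})g$ for $0\le j\le J$. Evaluate the *candidate* $y_J+\sigma_JAZ$.
3. Draw $j$ uniformly in $\{0,\dots,J-1\}$, $s$ uniformly in $[0,R]$, and $\log r$ uniformly in $[\log\sigma_j-\ell_2,\log\sigma_j]$. Put
$$c=\varphi(y_j+\sigma_jAZ'),\qquad y=y_j+s\sigma_jg+\sqrt{\sigma_j^2-r^2}\,AZ'',$$
$$\hat\nu=\frac1m\sum_{i=1}^mZ_i\,\mathbf 1\{\varphi(y+rAZ_i)<c\}.$$
4. If $\langle\hat\nu,\bar g\rangle+6\zeta\le\beta\|\hat\nu\|$, cut along $\hat\nu$.

Return the best point evaluated.

The algorithm makes at most $Q(m+2)\le Cd^7\ell^6$ evaluations. Values enter only through comparisons, and there are at most twice as many comparisons as evaluations. We therefore count evaluations.

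The Gaussians centered at $y_0,\dots,y_J$ form a chain that starts almost at the origin and widens as it moves along $g$. We will show that either the median of $\varphi$ falls along this chain, so that the candidate is likely to be good, or step 4 has a fair chance of cutting.

## 4 Convergence Analysis of the Search Step

Throughout this section, $\varphi$ is Hölder on $B(0,\delta)$ and has slope $\varepsilon$ there along an unknown unit vector $u$. We also assume that $\ell$ is *admissible*, meaning that
$$\ell\ge C_0\log\frac{dH}{\delta\varepsilon}. \tag{3}$$
By (2), the logarithm is at least $\log2$. Hence we can fix $C_0\ge1$ so large that each of the finitely many expressions $Cd^i\ell^j(H/\delta\varepsilon)^k$ arising below is at most $e^\ell$.

We first modify $\varphi$ outside $B(0,\delta/2)$. Let $\Pi$ be the projection onto the cylinder
$$\{y:|\langle y,u\rangle|\le\delta/2,\ \|y-\langle y,u\rangle u\|\le\delta/2\}\subset B(0,\delta),$$
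and put $\psi(y)=\varphi(\Pi y)-\varepsilon\langle y-\Pi y,u\rangle$. Then $\psi=\varphi$ on $B(0,\delta/2)$. The maps $\Pi$ and $I-\Pi$ are nonexpansive, and $\Pi(y+tu)-\Pi y$ is a nonnegative multiple of $u$ for $t\ge0$. So, on all of $\mathbb R^d$,
$$\psi(y+tu)\le\psi(y)-\varepsilon t\quad(t\ge0),\qquad |\psi(y)-\psi(y')|\le\omega(\|y-y'\|), \tag{4}$$
where $\omega(t)=Ht^a+\varepsilon t$ is concave.

Since $a\ell_1\ge4\ell$, $a\ell_2\ge4\ell_1$, $a\ell_3\ge4\ell_2$ and $\sigma_0=\sigma_*e^{-\ell_1}$, admissibility gives
$$\omega(2d^2\sigma_0)\le2^{-11}\varepsilon\sigma_*,\qquad \omega(2d^2\sigma_je^{-\ell_2})\le2^{-11}\varepsilon\sigma_j\quad(0\le j\le J), \tag{5}$$
$$\omega(te^{-\ell_3})\le\varepsilon t/2\qquad(\zeta\sigma_0e^{-\ell_2}\le t\le1). \tag{6}$$

Until Theorem 4, we run Algorithm 1 on $\psi$. Let
$$K=\operatorname{conv}\big(\{0,u\}\cup B(u/2,e^{-\ell_3})\big),$$
which lies in the closed unit ball. Call $E$ *regular* if $K\subset E$, $\|g\|\le1$ and $\|A\|_{\rm op}\le2d$. Since $0\in K$, a regular ellipsoid satisfies $\|\bar g\|\le1$, and hence $\|A^{-1}v\|\le2$ for $v\in K$. Define
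$$\Phi(y,r,c)=\mathbb P[\psi(y+rAZ)<c],$$
$$\nu(y,r,c)=\mathbb E\big[Z\,\mathbf 1\{\psi(y+rAZ)<c\}\big]=rA^\top\nabla_y\Phi(y,r,c),$$
$$D(y,r,c)=\big(\beta\|\nu\|-\langle\nu,\bar g\rangle\big)_+ .$$
We have $\|\nu\|\le(2\pi)^{-1/2}\le\frac12$, so $D\le1$ when $E$ is regular.

Let $E$ be regular. As $Z$ moves at unit speed in the direction $A^{-1}u$, the value $\psi(y+rAZ)$ decreases at rate at least $\varepsilon r/2$. Conditioning on the orthogonal component of $Z$ gives, for every interval $\mathcal I$,
$$\mathbb P[\psi(y+rAZ)\in\mathcal I]\le\frac{|\mathcal I|}{\varepsilon r}. \tag{7}$$
Thus $\Phi$ is continuous in $c$. It is strictly increasing in $c$ because $\psi$ is continuous and onto $\mathbb R$. Let $\mu_j$ be the unique median of $\psi(y_j+\sigma_jAZ)$.

**Lemma 2.** *Suppose that $K\subset E$. A cut in step 1 preserves this inclusion. If step 4 is reached and $\|\hat\nu-\nu(y,r,c)\|\le\zeta$, then a cut in step 4 also preserves it, and such a cut is made whenever $D(y,r,c)\ge\theta$.*

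*Proof.* Let $v=g+Az\in K$, so that $\|v\|\le1$. In the two cases of step 1 we have, respectively,
$$\langle-A^\top g,z\rangle=\|g\|^2-\langle g,v\rangle\ge0,\qquad \langle A^\top\xi,z\rangle\ge-1\ge-\beta\|A^\top\xi\|.$$
Lemma 1 applies in both cases.

In step 4, $E$ is regular. Let $v$ be $0$, $u$, or a point of $B(u/2,e^{-\ell_3})$. By (4) and (6), $\psi(\cdot+\zeta rv)\le\psi$. Hence the function $F(t)=\Phi(y+trv,r,c)$ satisfies $F(\zeta)\ge F(0)$. Differentiating the Gaussian density gives
$$F'(0)=\langle\nu,A^{-1}v\rangle,\qquad |F''|\le2\|A^{-1}v\|^2\le8.$$
So $\langle\nu,A^{-1}v\rangle\ge-4\zeta$, and by convexity this holds for all $v\in K$.

For $v=g+Az\in K$ it follows that $\langle\hat\nu,z\rangle\ge-\langle\hat\nu,\bar g\rangle-6\zeta$. The right side is at least $-\beta\|\hat\nu\|$ when a cut is made, so Lemma 1 applies again. Finally, $D\ge\theta$ implies $\beta\|\hat\nu\|-\langle\hat\nu,\bar g\rangle\ge\theta-2\zeta=6\zeta$. $\square$

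### 4.1 Descent of the Median

At a single scale, $\nu$ may be too small to estimate, because the level sets of $\psi$ can oscillate rapidly. The next lemma shows that averaging over scales removes this obstacle.

**Lemma 3.** *Let $E$ be regular and $0\le j<J$. If $\mu_{j+1}>\mu_j-\varepsilon\sigma_j/8$, then, given that step 3 draws this $j$, the event $D(y,r,c)\ge\theta$ has probability at least $\theta$.*

*Proof.* Write $\sigma=\sigma_j$ and $r_0=\sigma e^{-\ell_2}$, and first fix $c$. For $s\in[0,R]$ and $r\in[r_0,\sigma]$, put
$$\pi(s)=\Phi(y_j+s\sigma g,\sigma,c),\qquad Y_r=y_j+s\sigma g+\sqrt{\sigma^2-r^2}\,AZ'',$$
$$\bar D(s)=\frac1{\ell_2}\int_{r_0}^\sigma\mathbb E\,D(Y_r,r,c)\,\frac{dr}r .$$
Adding independent Gaussians gives $\mathbb E\,\Phi(Y_r,r,c)=\pi(s)$. Differentiating in $s$, we get
$$\mathbb E\langle\nu(Y_r,r,c),\bar g\rangle=\frac r\sigma\,\pi'(s). \tag{8}$$

In the coordinates $A^{-1}y$, the function $\Phi$ solves $\partial_r\Phi=r\sum_i\partial_i^2\Phi$. The usual heat-semigroup computation therefore gives
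$$\frac{d}{dr}\mathbb E\,\Phi(Y_r,r,c)^2=-\frac2r\,\mathbb E\|\nu(Y_r,r,c)\|^2 .$$
Integrating from $r_0$ to $\sigma$ yields
$$\pi(1-\pi)=\mathbb P[W_1<c\le W_2]+2\int_{r_0}^\sigma\mathbb E\|\nu(Y_r,r,c)\|^2\,\frac{dr}r, \tag{9}$$
where $W_i=\psi(Y_{r_0}+r_0AZ_i)$.

If $W_1<c\le W_2$, then either $W_1\in[c-\varepsilon\sigma/64,c)$ or $|W_1-W_2|>\varepsilon\sigma/64$. The first event has probability at most $1/64$, by (7) at scale $\sigma$. By Jensen's inequality and (5),
$$\mathbb E|W_1-W_2|\le\omega(2d\sqrt{2d}\,r_0)\le2^{-11}\varepsilon\sigma,$$
so the second has probability at most $2/64$. As $\|\nu\|\le\frac12$, (9) now gives
$$\int_{r_0}^\sigma\mathbb E\|\nu(Y_r,r,c)\|\,\frac{dr}r\ge\Big(\pi(1-\pi)-\frac3{64}\Big)_+ .$$

Multiply by $\beta$, and use $\beta\|\nu\|\le\langle\nu,\bar g\rangle+D$ together with (8). The left side is then at most $(1-e^{-\ell_2})\pi'+\ell_2\bar D$. Therefore
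$$\pi'\ge\beta\Big(\pi(1-\pi)-\frac3{64}\Big)_+-2\ell_2\bar D. \tag{10}$$

We claim that
$$\tfrac14\le\pi(0)\le\tfrac12\quad\Longrightarrow\quad 2\ell_2\int_0^R\bar D(s)\,ds>\tfrac18. \tag{11}$$
Suppose that (11) fails for some $c$. By (10), $\pi$ never falls more than $\frac18$ below an earlier value. If $\pi(R)<\frac34$, then $\frac18\le\pi\le\frac78$ on $[0,R]$, and (10) gives
$$\pi(R)\ge\tfrac14+\tfrac{\beta R}{16}-\tfrac18=\tfrac34,$$
which is absurd. So $\pi(R)=\Phi(y_{j+1},\sigma,c)\ge\frac34$.

The relative entropy of $\mathcal N(0,\sigma^2I)$ with respect to $\mathcal N(-\sigma A^{-1}u/8,\sigma_{j+1}^2I)$ is at most $\frac1{64d}+\frac1{32}<\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. With (4), this gives
$$\Phi(y_{j+1},\sigma_{j+1},c-\varepsilon\sigma/8)\ge\Phi(y_{j+1}-\sigma u/8,\sigma_{j+1},c)\ge\tfrac12 .$$
Since $\pi(0)\le\frac12$ means $c\le\mu_j$, we obtain $\mu_{j+1}\le\mu_j-\varepsilon\sigma/8$, contrary to the hypothesis. This proves (11).

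For the random threshold $c$ of step 3, $\pi(0)$ is uniform on $[0,1]$. By (11),
$$\mathbb E\,D(y,r,c)\ge\frac14\cdot\frac1{16\ell_2R}=2\theta .$$
The lemma follows because $D\le1$. $\square$

The next theorem allows a small perturbation of $\varphi$, which will account for rounding to the mesh.

**Theorem 4.** *Let $\varphi$ be Hölder on $B(0,\delta)$ with slope $\varepsilon$ there, and let $\ell$ be admissible. Let $\hat\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be measurable, with $|\hat\varphi-\varphi|\le He^{-4\ell_2}$ on $B(0,\delta/2)$. With probability at least $\frac12$, Algorithm 1 applied to $\hat\varphi$ returns a point $v$ with*
$$\hat\varphi(v)\le\varphi(0)-\frac{\delta\varepsilon}{4000\,d\ell}.$$

*Proof.* Consider first the run on $\psi$, stopped as soon as an estimate has $\|\hat\nu-\nu\|>\zeta$.

*The run is unlikely to stop.* Condition on $E,y,r,c$. For a unit vector $e$, let $\chi=\langle e,Z\rangle\mathbf 1\{\psi(y+rAZ)<c\}$. Symmetrization gives
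$$\mathbb E\exp(t(\chi-\mathbb E\chi))\le\mathbb E\cosh(2t\chi)\le \exp(2t^2).$$
Chernoff's bound on a $\frac12$-net of the sphere, of size at most $5^d$, then gives
$$\mathbb P[\|\hat\nu-\nu\|>\zeta]\le5^d\exp(-m\zeta^2/32)\le 5^d\exp(-3d\ell).$$
By admissibility, the probability of stopping in some round is at most $1/100$.

*A good candidate is likely.* By Lemma 2, $K\subset E$ until the run stops. Since $K$ contains a ball of radius $e^{-\ell_3}$, Lemma 1 allows at most $16d^2\ell_3$ cuts.

Call a candidate *good* if its value is at most $\varphi(0)-\delta\varepsilon/(3000d\ell)$. Call a round *productive* if it cuts in step 1, has $D(y,r,c)\ge\theta$, or draws a good candidate. Rounds after a stop are also declared productive.

Given the past, each round is productive with probability at least $\theta/J$. This is clear after a stop or if step 1 cuts, and it follows from Lemma 3 if some $j$ satisfies the hypothesis of that lemma. In the remaining case, $E$ is regular and $\mu_{j+1}\le\mu_j-\varepsilon\sigma_j/8$ for all $j$. Since $\mathbb P[\|Z\|^2\le2d]\ge\frac12$, we have $\mu_0\le\varphi(0)+\omega(2d^2\sigma_0)$. Also $\sum_{j<J}\sigma_j\ge8d\sigma_*\exp(-1)$. By (5),
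$$\mu_J\le\varphi(0)-\frac{\varepsilon d\sigma_*}3=\varphi(0)-\frac{\delta\varepsilon}{3000\,d\ell},$$
so the candidate is good with probability at least $\frac12$.

The number of productive rounds thus stochastically dominates a binomial variable of mean $Q\theta/J=48d^2\ell_3$. By Chebyshev's inequality, it exceeds $16d^2\ell_3$ with probability at least $99/100$. If the run does not stop, each productive round cuts or draws a good candidate. So, with probability at least $98/100$, the run does not stop and draws a good candidate.

*Passing to $\hat\varphi$.* Given the past rounds and $j,s,r$, each evaluated point has the law of $x+\sigma AZ$, with $\sigma\le\sigma_*$ and
$$\|x\|\le R\sum_{j<J}\sigma_j\le160d^2\sigma_*<\delta/4 .$$
It lies outside $B(0,\delta/2)$ with probability at most
$$\mathbb P[\|Z\|>125d\ell]\le2^{d/2}\exp(-(125d\ell)^2/4).$$
By (7), the two values in a comparison of step 3 differ by at most $2He^{-4\ell_2}$ with probability at most
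$$\frac{4He^{-4\ell_2}}{\varepsilon r}\le\frac{4He^{-2\ell_2}}{\varepsilon\sigma_*}.$$
By admissibility, the union of these events over the stopped run has probability at most $1/100$.

With probability at least $97/100$, therefore, the run on $\hat\varphi$ with the same random variables makes the same cuts and evaluates the same good candidate. Its output is at least as good as that candidate, and $He^{-4\ell_2}\le\delta\varepsilon/(12000d\ell)$ by admissibility. $\square$

## 5 A Comparison-Based SMADS

### 5.1 Generating the Trial Points

The useful block, radius and value of $\ell$ are unknown, so they are drawn at random. The algorithm needs only the exponent $a$ and an integer $\tau>1$. Its iterates are recorded on $\mathcal{OB}$ by applying $\mathsf S$.

**Algorithm 2: CSMADS**

Choose $X_0$ with signed coordinate vectors as columns and $f(X_0)<\infty$. Let $\alpha_0\le1$ be an integer power of $\tau$. For $k=0,1,\dots$, put $\underline\alpha_k=\min_{k'\le k}\alpha_{k'}$ and do the following.

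1. Draw independently:
   - a block $\mathcal V$, which is the whole space with probability $\frac12$ and each column with probability $\frac1{2p}$;
   - an integer $i\ge1$, with probability $\frac1{i(i+1)}$;
   - a number $\ell\in\{1,2,4,\dots\}$, with probability $\frac{127}{128}\ell^{-7}$.
2. *Search step.* Run Algorithm 1 on $\mathcal V$, with $\delta=2^{-i}$ and $\hat\varphi(V)=f(\mathsf M_{\underline\alpha_k}(X_k+V))$. In the *exploring variant*, also evaluate $\mathsf M_{\underline\alpha_k}(Z)$ for a standard Gaussian matrix $Z$. Accept the best of these mesh points if it improves on $f(X_k)$.
3. *Poll step.* If no point was accepted, perform any poll step of SMADS with at most $2N$ points on the mesh of size $\underline\alpha_k$. The lower triangular poll of Selvan et al. is one choice.
4. If a point $Y$ was accepted, put $X_{k+1}=\mathsf S(Y)$ and $\alpha_{k+1}=\min(1,\tau\alpha_k)$. Otherwise put $X_{k+1}=X_k$ and $\alpha_{k+1}=\alpha_k/\tau$.

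Zero columns occur with probability zero. Every trial point lies on the finest mesh used so far, and any strict decrease makes the iteration successful. CSMADS is therefore an instance of Algorithm 1 of Selvan et al. The following is part of their Theorem 2.

**Proposition 5.** *In every run, $\underline\alpha_k\to0$.*

*Proof.* Otherwise all accepted points lie on one finite mesh. Only finitely many iterations then succeed, which forces $\alpha_k\to0$. $\square$

### 5.2 Convergence Analysis of CSMADS

The *cost* of a set of iterations is the expected total number of evaluations made during them, over the entire infinite run.

**Lemma 6.** *Let $0<\gamma\le H$, let $\lambda\ge\log(NH/\gamma)$, and let $\mathcal I$ be an interval. The iterations for which $\underline\alpha_k\le e^{-C_1\lambda}$, $f(X_k)\in\mathcal I$, and $X_k$ has gain $\gamma$ have cost at most*
$$CN^8\lambda^{10}(1+|\mathcal I|/\gamma).$$

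*Proof.* Condition on the history up to the start of such an iteration. Take $\delta$, $\varepsilon$ and a block $\mathcal V$, of dimension $d$, from Definition 3. Decrease $\delta$ by a factor of at most 2, and then decrease $\varepsilon$, so that $\delta=2^{-i}$ and $\delta\varepsilon=\gamma/2$. By (2), $i\le C\lambda$. Let $\ell$ be the least power of two that is at least $2C_0\lambda$. It is admissible.

If $C_1$ is large enough, then $\underline\alpha_k\sqrt N\le\min(e^{-\ell_3},\delta/2)$. By (1), the function $\varphi(V)=f(X_k+V)$ then satisfies
$$|\hat\varphi-\varphi|\le He^{-a\ell_3}\le He^{-4\ell_2}\quad\text{on }B(0,\delta/2).$$

The triple $(\mathcal V,i,\ell)$ is drawn with probability at least $d/(CN\lambda^9)$. When it is drawn, Theorem 4 gives a decrease of at least $\gamma/(8000d\ell)$ with probability at least $\frac12$. Hence
$$\min\{\gamma,\ f(X_k)-f(X_{k+1})\}$$
has conditional mean at least $\gamma/(CN\lambda^{10})$.

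Since $f(X_k)$ is nonincreasing, the sum of these truncated decreases over the iterations in question is at most $|\mathcal I|+\gamma$ in every run. The expected number of such iterations is thus at most $CN\lambda^{10}(1+|\mathcal I|/\gamma)$. Given the past, each iteration makes on average at most $CN^7\,\mathbb E\ell^6\le CN^7$ evaluations. $\square$

**Theorem 7.** *Let $f$ be Hölder, with exponent $a$ and constant $H$, on $\{Y:\operatorname{dist}(Y,\mathcal{OB})<\frac12\}$. Put $\Delta=f(X_0)-\min f$. Then CSMADS has the following properties.*

*(i) Let $0<\delta\le\frac12$, $0<\varepsilon\le H$ and $\lambda=\log(NH/(\delta\varepsilon))$. The iterations for which $\underline\alpha_k\le e^{-C_1\lambda}$ and $X_k$ is not $(\delta,\varepsilon)$-stationary have cost at most*
$$CN^8\lambda^{10}\,\frac{\Delta}{\delta\varepsilon}.$$

*(ii) Almost surely, every cluster point of $(X_k)$ is Clarke stationary.*

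*Proof.* (i) An iterate that is not $(\delta,\varepsilon)$-stationary has gain $\delta\varepsilon$. It also satisfies $f(X_k)-\min f\ge\delta\varepsilon$, so there are no such iterates unless $\Delta\ge\delta\varepsilon$. Apply Lemma 6 with $\mathcal I=[\min f,f(X_0)]$.

(ii) By (i) and Proposition 5, almost surely, for all small rational $\delta,\varepsilon>0$, only finitely many iterates fail to be $(\delta,\varepsilon)$-stationary. If $\hat X$ is not Clarke stationary, there are a unit $U$ and arbitrarily small rational $\delta,\varepsilon>0$ such that
$$f(Y+tU)\le f(Y)-\varepsilon t\qquad(Y\in B(\hat X,2\delta),\ 0\le t<2\delta).$$
No point of $B(\hat X,\delta)$ is then $(\delta,\varepsilon)$-stationary, so $\hat X$ is not a cluster point. $\square$

The hypothesis holds whenever $f$ is Hölder on $\mathcal{OB}$ with constant $H/2$, since $\mathsf S$ is 2-Lipschitz on the stated neighborhood. If $\alpha_0\le e^{-C_1\lambda}$, then (i) bounds in particular the expected number of evaluations before the first $(\delta,\varepsilon)$-stationary iterate.

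## 6 Applying CSMADS to the Range-Based ICA Contrast

Let $p=n$. Assume that the columns $\mathbf m_1,\dots,\mathbf m_T$ of $\mathbf M$ do not lie in an affine hyperplane, and fix an integer $1\le h\le T/2$. The contrast minimized by Selvan et al. is
$$f(X)=\sum_{j=1}^n\log\rho(x_j)-\log|\det X|, \tag{12}$$
where $x_j$ is column $j$ of $X$, and $\rho(x)$ is the mean of the $h$ largest entries of $x^\top\mathbf M$ minus the mean of the $h$ smallest. Equivalently,
$$\rho(x)=\max_{w\in\mathcal W}\langle w,x\rangle,\qquad \mathcal W=\Big\{\frac1h\sum_{t\in P}\mathbf m_t-\frac1h\sum_{t\in P'}\mathbf m_t:\ |P|=|P'|=h\Big\}.$$
Thus $\rho$ is a polyhedral norm, and (12) is invariant under rescaling of columns.

Let $\rho_{\max}$ and $\rho_{\min}$ be the extreme values of $\rho$ on the unit sphere, and put $\kappa=\rho_{\max}/\rho_{\min}$. In this section,
$$a=1,\qquad H=4\sqrt n\,\kappa^n,\qquad X_0=I,\qquad \mathcal L=\{X\in\mathcal{OB}:f(X)\le f(I)\}.$$
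The set $\mathcal L$ is compact and contains all iterates. The constants $C_{\mathbf M}$ may depend on $\mathbf M$ and $h$.

**Lemma 8.** *We have $f(I)-\min f\le n\log\kappa$. Let $X\in\mathcal L$ have smallest singular value $\sigma$. Then $\sigma\ge\kappa^{-n}/2$, and $f$ is $H$-Lipschitz on $B(X,\sigma/4)$. If $\sigma\le1/(8\kappa\sqrt n)$, then $X$ has gain $\frac18$.*

*Proof.* We have $f(I)\le n\log\rho_{\max}$ and $f(X)\ge n\log\rho_{\min}-\log|\det X|$. Hadamard's inequality gives the first claim. The same bounds give $|\det X|\ge\kappa^{-n}$ on $\mathcal L$. The product of the $n-1$ largest singular values is at most $(n/(n-1))^{(n-1)/2}<2$, so $\sigma\ge\kappa^{-n}/2$.

For $Y\in B(X,\sigma/4)$, the columns have norm at least $\frac34$, and $\|Y^{-1}\|_{\rm op}\le4/(3\sigma)$. The two terms of (12) therefore have Lipschitz constants at most $\frac43\kappa\sqrt n$ and $\frac83\kappa^n\sqrt n$ on this ball.

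Let $U$ be the outer product of the left and right singular vectors for $\sigma$. Then $\langle X^{-\top},U\rangle=1/\sigma$, while $\|Y^{-1}-X^{-1}\|_{\rm op}\le1/(3\sigma)$. If $\sigma\le1/(8\kappa\sqrt n)$, then throughout the ball
$$f'(Y;U)\le\frac43\kappa\sqrt n-\frac2{3\sigma}\le-\frac1{2\sigma}.\qquad\square$$

For $X\in\mathcal L$, let $G(X)$ be the supremum of its gains, with $G(X)=0$ if it has none. The function $e^f$ is semialgebraic, and so is the directional derivative $f'=(e^f)'/e^f$. The slope and Lipschitz conditions can be expressed through $f'$. Hence $G$ is semialgebraic.

We use two standard facts of real algebraic geometry (Bochnak et al., 1998).

- *Curve selection.* A point in the closure of a semialgebraic set is the value at $s=0$ of a real analytic curve that lies in the set for small $s>0$.
- *Polynomial growth.* A positive nondecreasing semialgebraic function of $\eta\in(0,\frac12]$ exceeds $\eta^q$ for some $q>0$.

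**Lemma 9.** *For every $\bar f\in\mathbb R$ there are $c,r>0$ such that*
$$G(X)\ge c\,|f(X)-\bar f|\qquad\text{for all }X\in\mathcal L\text{ with }|f(X)-\bar f|<r .$$

*Proof.* Suppose not. By compactness, the closure of the semialgebraic set
$$\{(X,t)\in\mathcal L\times(0,\infty):\ G(X)<t\,|e^{f(X)}-e^{\bar f}|\}$$
contains a point $(\bar X,0)$ with $f(\bar X)=\bar f$. Curve selection gives an analytic curve $X(s)$ with $X(0)=\bar X$ such that, as $s\downarrow0$,
$$X(s)\in\mathcal L,\qquad f(X(s))\ne\bar f,\qquad G(X(s))=o(|f(X(s))-\bar f|). \tag{13}$$
In what follows, $s>0$ is small, $G$ stands for $G(X(s))$, and implied constants depend on the curve.

By analyticity, for each $j$ there is a fixed $w_j\in\mathcal W$ with $\rho(x_j(s))=\langle w_j,x_j(s)\rangle$. So $f(X(s))-\bar f$ agrees with a nonzero analytic function vanishing at $0$. It follows that
$$|f(X(s))-\bar f|\le2s\Big|\frac{d}{ds}f(X(s))\Big|\le2\sum_{j=1}^n|\langle g_j,s\dot x_j\rangle|, \tag{14}$$
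where $g_j=w_j/\rho(x_j)-z_j$ and $z_j$ is column $j$ of $X(s)^{-\top}$. Note that $\langle z_j,x_j\rangle=1$ and $\langle g_j,x_j\rangle=0$.

Fix $j$. Gaussian elimination on the coordinate functions of $x_j(s)-x_j(0)$ gives a finite expansion
$$x_j(s)=v_0+\sum_{i\ge1}t_i(s)v_i ,$$
where the $v_i$ are constant vectors and the $t_i$ are nonzero analytic functions with strictly increasing positive orders of vanishing at $0$. For $i\ge1$, put
$$u_i=v_i-\frac{\langle z_j,v_i\rangle}{\langle z_j,v_0\rangle}\,v_0,\qquad \vartheta_i=\langle g_j,u_i\rangle=\frac{\langle w_j,u_i\rangle}{\rho(x_j)} .$$
Since $\langle z_j,v_0\rangle\to1$, the coefficient of $v_0$ is bounded. We claim that
$$|t_i\vartheta_i|=O(G). \tag{15}$$

Let $w\in\mathcal W$. If $w_j-w$ is orthogonal to $v_0,\dots,v_i$, then $\langle w,u_i\rangle=\langle w_j,u_i\rangle$. Otherwise, the nonnegative quantity $\langle w_j-w,x_j(s)\rangle$ has a leading term of index at most $i$, and so is at least a constant times $|t_i|$. In that case $w$ does not attain the maximum defining $\rho$ anywhere in $B(x_j,c'|t_i|)$, for a small constant $c'>0$.

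Consequently, throughout this ball, $\rho$ has the constant derivative $\langle w_j,u_i\rangle$ along $u_i$, and $\rho\le2\rho(x_j)$. Moving column $j$ along $u_i$ leaves the determinant unchanged, because $\langle z_j,u_i\rangle=0$. If $\vartheta_i\neq0$, then $f$ has slope $|\vartheta_i|/(2\|u_i\|)$ at radius $c'|t_i|$ in the block of column $j$. Lemma 8 supplies the Lipschitz condition, and (15) follows.

Substituting $v_i=u_i+O(1)v_0$ in $\langle g_j,x_j\rangle=0$ gives
$$(1+o(1))\langle g_j,v_0\rangle=-\sum_it_i\vartheta_i=O(G).$$
Since $s\dot t_i=O(|t_i|)$, we conclude that
$$\langle g_j,s\dot x_j\rangle=\sum_is\dot t_i\big(\vartheta_i+O(1)\langle g_j,v_0\rangle\big)=O(G).$$
By (14), $|f(X(s))-\bar f|=O(G)$, contradicting (13). $\square$

We can now state the main result. Let $\Sigma$ be the set of Clarke stationary points in $\mathcal L$, and let $\Sigma_*\subset\Sigma$ be the set of global minimizers on $\mathcal{OB}$.

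**Theorem 10.** *Let the columns of $\mathbf M$ not lie in an affine hyperplane, and let $1\le h\le T/2$. Apply CSMADS, with $a=1$ and $X_0=I$, to the contrast (12). There are an absolute constant $C$, and constants $C_{\mathbf M},q$ depending only on $\mathbf M$ and $h$, such that the following hold.*

*(i) Let $0<\delta\le1/(32\kappa\sqrt n)$ and $0<\varepsilon\le1$. The iterations for which $\underline\alpha_k\le(\delta\varepsilon)^{Cn}$ and $X_k$ is not $(\delta,\varepsilon)$-stationary have cost at most*
$$\frac{Cn^{27}}{\delta\varepsilon}\log^{11}\frac1{\delta\varepsilon}.$$

*(ii) Let $0<\eta\le\frac12$. The iterations for which $\underline\alpha_k\le\eta^q$ and $\operatorname{dist}(X_k,\Sigma)\ge\eta$ have cost at most*
$$C_{\mathbf M}\log^{11}(1/\eta).$$
*For every initial mesh size, almost surely every cluster point of $(X_k)$ is Clarke stationary.*

*(iii) For the exploring variant, the bound in (ii) holds with $\Sigma_*$ in place of $\Sigma$, and almost surely every cluster point is a global minimizer.*

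*Proof.* (i) Let $X\in\mathcal L$ fail to be $(\delta,\varepsilon)$-stationary, and let $\sigma$ be its smallest singular value. If $\sigma\ge4\delta$, then $X$ has gain $\delta\varepsilon$ by Lemma 8. If $\sigma<4\delta$, the same lemma gives gain $\frac18\ge\delta\varepsilon$.

Apply Lemma 6 with $\gamma=\delta\varepsilon$, $N=n^2$ and $\mathcal I=[\min f,f(I)]$. The restriction on $\delta$ implies that both $|\mathcal I|$ and $\log(NH/\gamma)$ are at most $Cn\log(1/(\delta\varepsilon))$. This gives (i).

(ii) Cover $[\min f,f(I)]$ by finitely many of the intervals from Lemma 9. We obtain a finite set $\mathcal F\subset\mathbb R$ and $c>0$ such that each $X\in\mathcal L$ with $f(X)\notin\mathcal F$ has gain $c\operatorname{dist}(f(X),\mathcal F)$.

Let $0<\gamma\le\frac12$ and $\lambda=\log(NH/\gamma)$. We claim that
$$\text{the iterations with }\underline\alpha_k\le e^{-C_1\lambda}\text{ at points of gain }\gamma\text{ have cost at most }C_{\mathbf M}\lambda^{11}. \tag{16}$$
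Split these iterations according to $\operatorname{dist}(f(X_k),\mathcal F)$.

- If this distance is at most $\gamma$, then $f(X_k)$ lies in one of $|\mathcal F|$ intervals of length $2\gamma$.
- If it lies in $(2^i\gamma,2^{i+1}\gamma]$ with $i\ge0$, then $f(X_k)$ lies in one of $|\mathcal F|$ intervals of length $2^{i+2}\gamma$, and $X_k$ has gain $\max(\gamma,c2^i\gamma)$.

By Lemma 6, each class costs at most $C_{\mathbf M}\lambda^{10}$. At most $C_{\mathbf M}\lambda$ classes can occur, which proves (16).

As in the proof of Theorem 7(ii), a point of $\mathcal L$ lies outside $\Sigma$ exactly when $f$ has some positive slope there, at some radius, in the whole space. Hence $\Sigma$ is semialgebraic. With Lemma 8, the same argument shows that each point of $\mathcal L\setminus\Sigma$ has a neighborhood in $\mathcal L$ on which $G$ is bounded away from zero. By compactness, the nondecreasing semialgebraic function
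$$\eta\mapsto\min\big\{1,\ \inf\{G(X):X\in\mathcal L,\ \operatorname{dist}(X,\Sigma)\ge\eta\}\big\}$$
is positive. It therefore exceeds $\eta^{q_0}$ on $(0,\frac12]$, for some $q_0\ge1$.

Apply (16) with $\gamma=\eta^{q_0}$. Then $\lambda\le C_{\mathbf M}\log(1/\eta)$, which gives the cost bound for a suitable $q$. Together with Proposition 5, this bound shows that $\operatorname{dist}(X_k,\Sigma)\to0$ almost surely. The last assertion follows because $\Sigma$ is closed.

(iii) Take $c,r$ from Lemma 9 with $\bar f=\min f$. The matrix $\mathsf S(Z)$ is uniform on $\mathcal{OB}$. By (1) and the continuity of $f$ near a minimizer, there are $\bar\alpha,\pi_0>0$ such that
$$\mathbb P[f(\mathsf M_\alpha(Z))<\min f+r]\ge\pi_0\qquad(\alpha\le\bar\alpha).$$
So the iterations with $\underline\alpha_k\le\bar\alpha$ and $f(X_k)\ge\min f+r$ cost at most $CN^7/\pi_0$.

Polynomial growth, applied to $e^f-e^{\min f}$ as it was to $G$, shows that $f(X)-\min f$ exceeds a fixed power of $\eta$ whenever $X\in\mathcal L$ and $\operatorname{dist}(X,\Sigma_*)\ge\eta$. If also $f(X)<\min f+r$, then Lemma 9 shows that $X$ has gain $\eta^{q_1}$, for a fixed $q_1\ge1$. Apply (16), and enlarge $q$ so that both mesh conditions follow from $\underline\alpha_k\le\eta^q$. The statement on cluster points follows as in (ii). $\square$

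**Remark 1.** The mesh conditions hold from the first iteration if $\alpha_0$ is small enough. Alternatively, one may run the search on the mesh of size $\min(\underline\alpha_k,\tau^{-k})$. This leaves the strict MADS framework, but Lemma 6 holds unchanged with this size in place of $\underline\alpha_k$. The mesh conditions are then met after a number of iterations logarithmic in the accuracy. In particular, the bounds (ii) and (iii) hold for every $\eta$ with no mesh condition.

**Remark 2.** Part (i) is polynomial in $n$ although the available Lipschitz bound $H$ is exponential in $n$, because $H$ enters only through its logarithm. No polynomial bound is claimed for $C_{\mathbf M}$. With explicit access to $\mathbf M$, minimizing (12) over one column is a linear program. CSMADS has no such access and sees only comparisons.

## 7 Conclusion

A search step based on comparisons turns the subsequential guarantee of SMADS into a quantitative one for the whole run. On a sufficiently fine mesh, the expected cost of approximate stationarity is nearly linear in $\Delta/(\delta\varepsilon)$ for every Hölder objective of known exponent. For the range-based ICA contrast, the expected cost of approaching the stationary set is polylogarithmic in the accuracy, with a data-dependent constant. The exploring variant achieves the same for the global minimizers.

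These guarantees depend on the new search step and are not claimed for lower triangular polling alone. They do not assert convergence to a single point. The constants and the powers of the dimension are large, so the contribution is theoretical, and reducing them is a natural next problem.
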